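# On Up-Lifting Arbitrary Covers: Sharp Bounds on the Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Souli gave a fast lifting procedure that accepts non-minimal covers and can raise coefficients inside the cover. We determine how far it can be improved, as measured by the worst-case integrality gap for the 0-1 knapsack problem with $n$ items (in maximisation form, with every item fitting on its own). When the procedure is applied to all covers, this gap is

$$2-\frac{\ln\ln n+1+o(1)}{\ln n}.$$

The same formula holds if one adds every valid inequality that can be obtained by raising left-hand side coefficients of cover inequalities. In this worst-case sense, the procedure is asymptotically optimal. Non-minimal covers are essential: with minimal covers alone, the gap is $2-O(1/\sqrt n)$, however the coefficients are raised.

**Keywords:** knapsack problems; lifted cover inequalities; integrality gaps

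## 1 Introduction

Cover inequalities are among the oldest cutting planes for 0-1 linear programs, and they are usually strengthened by *lifting* before use [1, 15]. The classical procedures start from a minimal cover. Letchford and Souli [11] found a procedure that takes any cover, runs in almost linear time, and may raise the coefficients of items in the cover. We call it the *LS procedure*.

There are many ways in which one might try to improve it. One could use a better superadditive function, as is done in [11] itself, or choose the "dummy variables" of [11] differently. One could even spend exponential time finding the best coefficients. We ask what such improvements can achieve.

Our yardstick is the worst-case integrality gap for the knapsack problem with $n$ items, which is 2 before any cuts are added. We prove the following.

- If one adds all valid inequalities obtained by raising coefficients of cover inequalities, minimal or not, the gap is still at least $2-(\ln\ln n+1+o(1))/\ln n$. Superadditive lifting with dummy variables does not help.
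- The LS procedure attains this bound, including the constant 1 in the numerator. At most $n$ covers are needed, and they can be found from the objective function by sorting.
- Any procedure that only raises coefficients of *minimal* cover inequalities leaves a gap of at least $2-2/\sqrt{n-1}$.
- The gap still tends to 2 if each cut may have $o(n)$ down-lifted variables, or if one adds all valid inequalities with $o(\log n)$ distinct coefficients.

Thus, in the worst case, the LS procedure beats even exact up-lifting of minimal covers when $n$ is large, and further raising of coefficients can affect only the error term. These results concern worst cases. On individual instances, large improvements remain possible (Remark 2).

Section 2 recalls earlier work. Section 3 contains the lower bounds, and Section 4 the matching upper bound. Section 5 extends the lower bounds to other families of cuts.

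We write $N=\{1,\dots,n\}$, and $v(S)$ for $\sum_{j\in S}v_j$. A knapsack constraint $a^Tx\le b$ has integer data, with $0<a_j\le b$ for all $j$. A set $S$ *fits* if $a(S)\le b$. The knapsack polytope $K$ is the convex hull of the incidence vectors of the sets that fit, and "valid" means valid for $K$.

## 2 Literature Review

### 2.1 Covers and lifting

A *cover* is a set $C\subseteq N$ that does not fit, and it is *minimal* if all its proper subsets fit. Each cover yields the *cover inequality* (CI) $x(C)\le |C|-1$. Balas [1] and Wolsey [15] strengthened minimal CIs by giving non-negative coefficients to items outside $C$. This is *up-lifting*, and the resulting facets were characterised by Balas and Zemel [2]. One may also *down-lift* a proper subset $D$ of $C$, obtaining

$$x(C\setminus D)+\sum_{j\notin C}\alpha_jx_j+\sum_{j\in D}\beta_jx_j\le |C\setminus D|-1+\beta(D). \tag{1}$$

Fast up-lifting methods give item $j$ the coefficient $g(a_j)$, where $g$ is *superadditive*, i.e., $g(z)+g(z')\le g(z+z')$ whenever $z+z'\le b$. See [8, 16] and, more recently, [13].

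### 2.2 The LS procedure

Let $C$ be any cover. Define $\bar a$ by $\sum_{j\in C}\min\{a_j,\bar a\}=b$, and let $C^-=\{j\in C: a_j\le\bar a\}$. Let $S^-(h)$ be the sum of the $h$ largest of the numbers $\min\{a_j,\bar a\}$, $j\in C$. Put $f(0)=0$, and $f(z)=h$ when $S^-(h)<z\le S^-(h+1)$. Theorem 1 and Lemma 2 of [11] state that

$$x(C^-)+\sum_{j\in N\setminus C^-}f(a_j)\,x_j\le |C|-1 \tag{2}$$

is valid, and that $f$ is superadditive on $[0,b]$. We call (2) the *LS inequality* of $C$. Its validity is proved by lifting a cover that contains dummy items, and then setting the dummy variables to zero. Two stronger lifting functions are also given in [11].

Since $\bar a<\max_{j\in C}a_j$, we have $S^-(1)=\bar a$. Hence every item heavier than $\bar a$ has a coefficient of at least 1 in (2).

### 2.3 Worst-case results

The LP relaxation of the knapsack problem has worst-case gap 2 (see [10]). Gu *et al.* [7] and Hunsaker and Tovey [9] showed that branch-and-cut with lifted minimal covers can require exponentially many nodes. Bienstock [3] obtained a gap of $1+\epsilon$ with an extended formulation.

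The results closest to ours concern the original variables. Bienstock and McClosky [4] showed that, for fixed $\gamma>0$, the valid inequalities with integer coefficients up to $n^{1-\gamma}$ can leave a gap arbitrarily close to 2. This does not cover the LS inequalities, whose coefficients can be of order $n$. Faenza and Sanità [6] used instances with one heavy item and many identical light ones to show that a gap close to 1 can require superpolynomially many inequalities. They also showed that, for fixed $\epsilon>0$, inequalities with $O(\log n)$ distinct coefficients suffice for a gap of $1+\epsilon$. We know of no earlier analysis of the gap for lifted non-minimal covers.

## 3 Lower Bounds

### 3.1 The families of inequalities

The first definition covers the output of every procedure that raises coefficients of a CI, whatever its running time.

**Definition 1** *A* raised CI *is a valid inequality $\pi^Tx\le|C|-1$, where $C$ is a cover, $\pi\in\mathbb R^n_+$, and $\pi_j\ge1$ for all $j\in C$.*

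The second covers superadditive up-lifting of covers that may contain dummy items. There, $E$ is the set of real items whose coefficient is kept at 1.

**Definition 2** *A* superadditive cut *is a valid inequality*

$$x(E)+\sum_{j\in N\setminus E}g(a_j)\,x_j\le r,$$

*where $E\subseteq N$, the function $g:[0,b]\to\mathbb R_+$ is superadditive, and $g(b)\le r$.*

Every LS inequality is of both kinds.

Given a family of valid inequalities, let $R$ be the set of points in $[0,1]^n$ that satisfy $a^Tx\le b$ and all members of the family. The *gap* of the family is the supremum of

$$\frac{\max\{p^Tx: x\in R\}}{\max\{p^Tx: x\in K\}}$$

over all knapsack constraints with $n$ items and all non-zero $p\in\mathbb R_+^n$. We denote it by

- $G_{\min}(n)$ for the raised CIs of minimal covers;
- $G_{\rm LS}(n)$ for the LS inequalities of all covers;
- $G_{\rm all}(n)$ for all raised CIs and all superadditive cuts together.

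Clearly $G_{\rm all}(n)\le G_{\rm LS}(n)$. From now on, $J$ denotes $\{2,\dots,n\}$.

**Lemma 1** *Suppose that $J$ fits. Then every cover $C$ contains item 1, and each of its raised CIs has $\pi_j=1$ for $j\in J\cap C$ and $\pi_j=0$ for $j\in J\setminus C$.*

**Proof.** No subset of $J$ is a cover, so $1\in C$. Validity gives $\pi(J)\le|C|-1=|J\cap C|$. The lower bounds on the $\pi_j$, $j\in J$, must therefore hold with equality. $\square$

### 3.2 Minimal covers

For minimal covers, instances of the kind used in [6] suffice.

**Proposition 1** *For $n\ge3$, we have $G_{\min}(n)\ge 2-2/\sqrt{n-1}$.*

**Proof.** Let $m=n-1$, $k=\lfloor\sqrt m\rfloor$ and $b>m$. Set $a_1=b-k$, $p_1=m-k$, and $a_j=p_j=1$ for $j\in J$. The integer optimum is $m$.

A minimal cover consists of item 1 and $k+1$ other items. Lemma 1 fixes the coefficients on $J$. Since item 1 fits together with $k$ of the others, its coefficient cannot exceed 1. So the only raised CI is the CI itself.

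The point $(1-m/b)\cdot\big(1,\frac k{k+1},\dots,\frac k{k+1}\big)$ satisfies these CIs and the knapsack constraint. As $b\to\infty$, its profit divided by $m$ tends to $2-k/m-1/(k+1)\ge2-2/\sqrt m$. $\square$

For $b\ge2m$, the LS procedure closes the gap of this instance. The cover $C=N$ yields $(m-k)x_1+x(J)\le m$, which is one of Padberg's $(1,k)$-configuration inequalities [12]. To defeat non-minimal covers, we will use light items of many different sizes.

### 3.3 Harmonic knapsacks

Let $d$ and $M$ be integers with $0\le d<n$ and $M\ge2$. (We take $d=0$ until Section 5.) Set

$$a_j=p_j=\left\lfloor\frac{n}{\max\{j,d+1\}}\right\rfloor\quad(j\in J),\qquad s=a(J),\qquad \ell=\ln\frac n{d+1}.$$

Comparison with an integral shows that $\sum_{j\in J}1/\max\{j,d+1\}$ lies between $\ell-\ln2$ and $\ell+1$. Rounding down loses less than $n$ in total, so

$$|s/n-\ell|\le2. \tag{3}$$

Given an integer $\eta$ with $0<\eta<s$, we complete the instance by setting

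$$b=M^2s,\qquad a_1=b-\eta,\qquad p_1=s-\eta.$$

We call this a *harmonic knapsack*. The set $J$ fits, and item 1 fits together with $S\subseteq J$ exactly when $a(S)\le\eta$. The integer optimum is therefore $s$.

For $\epsilon\in[1/M,1]$, define

$$\hat x=(1,1-\epsilon,\dots,1-\epsilon),\qquad x^*=(1-M^{-2})\,\hat x.$$

Then $a^Tx^*\le(1-M^{-2})(b+s)\le b$, and

$$\frac{p^Tx^*}{s}\ \ge\ 2-\epsilon-\frac\eta s-\frac2{M^2}. \tag{4}$$

The weights are chosen so that every subset of $J$ becomes light once a small fraction of its members is removed.

**Lemma 2** *Every $E\subseteq J$ has a subset $E'$ with $|E'|\ge(1-1/M)|E|$ and $a(E')\le n\ln M$.*

**Proof.** Let $e=|E|$ and $k=\lfloor e/M\rfloor$, so that $e+1\le M(k+1)$. Obtain $E'$ by deleting the $k$ heaviest items of $E$. The $i$th heaviest item of $E$ weighs at most $n/(i+1)$. Hence

$$a(E')\le\sum_{i=k+1}^{e}\frac n{i+1}\le n\ln\frac{e+1}{k+1}\le n\ln M.\qquad\square$$

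**Lemma 3** *Let $\pi^Tx\le\pi_0$ be valid, and let $D\subseteq J$. Suppose that $\pi$ takes at most $t$ distinct positive values on $J\setminus D$, and that $a(D)+tn\ln M\le\eta$. Then $\hat x$ and $x^*$ satisfy the inequality.*

**Proof.** Replacing negative coefficients by zero preserves validity, so we may assume that $\pi\ge0$. Group the items of $J\setminus D$ with positive coefficient into classes $E_1,\dots,E_t$ (some possibly empty), on each of which $\pi$ is constant. Apply Lemma 2 to each class. The set $S=\{1\}\cup D\cup E_1'\cup\dots\cup E_t'$ fits, and $\pi(E_i')\ge(1-\epsilon)\pi(E_i)$ for each $i$. Thus $\pi^Tx^*\le\pi^T\hat x\le\pi(S)\le\pi_0$. $\square$

### 3.4 Arbitrary covers

**Theorem 1** *As $n\to\infty$,*

$$G_{\rm all}(n)\ \ge\ 2-\frac{\ln\ln n+1}{\ln n}-O\!\left(\frac{\ln\ln n}{\ln^2n}\right).$$

*This holds even for instances with $b=O(n\ln^3n)$.*

**Proof.** Take the harmonic knapsack with $d=0$, $M=\lceil\ln n\rceil$ and $\eta=\lceil n\ln M\rceil$, and let $\epsilon=1/M$. By (3), we have $\eta<s$ for large $n$, and $b=O(n\ln^3n)$.

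By Lemma 1, a raised CI has only the coefficients 0 and 1 on $J$. So $x^*$ satisfies it, by Lemma 3 with $D=\emptyset$ and $t=1$.

Now take a superadditive cut, and delete the terms with $j\in J\setminus E$. What remains is valid and has only the coefficients 0 and 1 on $J$, so $\hat x$ satisfies it. By superadditivity, the deleted coefficients sum to at most

$$\sum_{j\in J}g(a_j)\le g(s)\le\frac{g(b)}{M^2}\le\frac r{M^2}.$$

Hence the left-hand side of the cut at $x^*$ is at most $(1-M^{-2})(1+M^{-2})\,r\le r$.

Thus $x^*\in R$. Finally, $\epsilon\le1/\ln n$, and (3) gives

$$\frac\eta s\le\frac{\ln\ln n+O(1/\ln n)}{\ln n-2}.$$

Substituting these bounds into (4) proves the result. $\square$

Harmonic knapsacks are not hard to solve. The missing inequality $p^Tx\le s$ is a weight inequality of Weismantel [14], and it can also be found by coefficient reduction [5]. The weakness lies in the cuts of Definitions 1 and 2, which essentially count the light items instead of weighing them.

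## 4 A Matching Upper Bound

We now show that the LS procedure attains the bound of Theorem 1, up to the error term.

### 4.1 Two kinds of LS inequality

**Lemma 4** *Suppose that $|H|\ge2$ and that no two items of $H\subseteq N$ fit together. Then $x(H)\le1$ is implied by one LS inequality and non-negativity.*

**Proof.** Let $C$ consist of the two lightest items of $H$. The right-hand side of (2) is 1. Each item of $H$ either belongs to $C^-$ or is heavier than $\bar a$, so its coefficient is at least 1. $\square$

For $E\subseteq N$ and $j\notin E$, let $\tau_j(E)$ be the least number of items that must be deleted from $E$ so that the rest fit together with $j$. The next lemma is closely related to Lemma 4 of [11].

**Lemma 5** *If $E\ne\emptyset$ and $a(E)\le b/2$, then*

$$x(E)+\sum_{j\notin E}\tau_j(E)\,x_j\le|E| \tag{5}$$

*is either an LS inequality or a sum of upper bounds $x_j\le1$.*

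**Proof.** Let $r=b-a(E)$. If no item is heavier than $r$, then every $\tau_j(E)$ is zero. Otherwise, choose $k$ with $a_k>r$. Every item of $E$ weighs at most $b/2\le r$. So $k\notin E$, and the cover $C=E\cup\{k\}$ has $\bar a=r$ and $C^-=E$.

It follows that $S^-(h+1)$ equals $r$ plus the weight of the $h$ heaviest items of $E$. Since $f(a_j)$ is the least $h$ with $a_j\le S^-(h+1)$, we get $f(a_j)=\tau_j(E)$. $\square$

We will add up the inequalities (5) along a chain of sets.

**Example 1.** Let $a=(96,4,2,2,1,1,1,1)$, $b=100$ and $p=(8,4,2,2,1,1,1,1)$. The integer optimum is 12, and the LP bound is $19\frac13$. The non-minimal covers $\{1,2,3,4\}$ and $N$ give

$$x_1+x_2+x_3+x_4\le3\qquad\text{and}\qquad3x_1+x_2+\dots+x_8\le7.$$

Adding these to $2x_2\le2$ reproduces the profits of the light items:

$$4x_1+4x_2+2x_3+2x_4+x_5+\dots+x_8\le12.$$

Item 1 has collected a coefficient of 4 along the way, and so $p^Tx\le16$. $\square$

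### 4.2 A key estimate

The coefficient collected along a chain will be bounded in terms of the following quantity.

**Definition 3** *We let*

$$\delta_n=\inf_{0<v<1}\left\{v+(1-v)\left(\frac vn\right)^{v/(1-v)}\right\}.$$

Note that $0\le\delta_n\le1$.

**Lemma 6** *Let $q_1\ge\dots\ge q_m\ge q_{m+1}=0$, where $m\le n$, and let $w\ge0$. Let $t(k)$ be the least $t\in\{0,\dots,k\}$ such that $q_{t+1}+\dots+q_k\le w$. Then*

$$w+\sum_{k=1}^m(q_k-q_{k+1})\,t(k)\ \ge\ \delta_n\sum_{k=1}^mq_k.$$

**Proof.** Zero entries contribute nothing. So we may assume that $q_m>0$ and, by scaling, that $\sum_kq_k=1$. Write $\Psi$ for the sum on the left. If $w\ge1$, there is nothing to prove. If $w=0$, then $t(k)=k$ and $\Psi=1$. So let $0<w<1$.

Divide $(0,1]$, from left to right, into half-open intervals $I_1,\dots,I_m$ of lengths $q_1,\dots,q_m$. Let $h(u)=q_i$ for $u\in I_i$. Then $h\le1$ and $\int_0^1du/h(u)=m$. We have $\Psi=\sum_{i=1}^m\Psi_i$, where

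$$\Psi_i=\sum_{k:\,t(k)\ge i}(q_k-q_{k+1}).$$

Suppose that $u\in I_i$ and $u+w\in I_k$. Then $q_i+\dots+q_k>w$, so $t(k')\ge i$ for all $k'\ge k$. Hence $\Psi_i\ge q_k=h(u+w)$. Since $I_i$ has length $h(u)$, the integral of $h(u+w)/h(u)$ over $I_i\cap(0,1-w]$ is at most $\Psi_i$. Summing over $i$ and applying Jensen's inequality gives

$$\Psi\ \ge\ \int_0^{1-w}\frac{h(u+w)}{h(u)}\,du\ \ge\ (1-w)\exp\left(\frac1{1-w}\int_0^{1-w}\ln\frac{h(u+w)}{h(u)}\,du\right).$$

The last integral equals $\int_{1-w}^1\ln h-\int_0^w\ln h$. Here $\int_0^w\ln h\le0$, and Jensen's inequality also gives

$$\int_{1-w}^1\ln\frac1h\ \le\ w\ln\left(\frac1w\int_{1-w}^1\frac1h\right)\ \le\ w\ln\frac nw.$$

Therefore $\Psi\ge(1-w)(w/n)^{w/(1-w)}$, and so $w+\Psi\ge\delta_n$. $\square$

**Lemma 7** *With $L=\ln n$, we have $\delta_n\ge(\ln L+1)/L-O\big((\ln L/L)^2\big)$.*

**Proof.** In Definition 3, we need only consider $v<(\ln L+1)/L$. Uniformly in this range, each of $v$, $v\ln(1/v)$ and $v^2L$ is $O(\ln^2L/L)$. So the logarithm of the second term satisfies

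$$\ln(1-v)-\frac{v\,(L+\ln(1/v))}{1-v}\ \ge\ -vL-\xi,$$

where $\xi=O(\ln^2L/L)$ does not depend on $v$. Using $e^y\ge1+y$, we obtain

$$v+e^{-vL-\xi}=v+\frac{e^{\ln L-vL-\xi}}L\ \ge\ \frac{\ln L+1-\xi}L.\qquad\square$$

### 4.3 The bound

A general instance may have many heavy items, and its light items need not fit together. To handle this, we treat the most profitable items separately, a standard device used for example in [3].

**Theorem 2** *For every $n$, we have $G_{\rm LS}(n)\le2-\delta$, where*

$$\delta=\min\left\{\frac15,\ \frac{\delta_n}{1+2\delta_n}\right\}.$$

*For each objective, at most $n$ LS inequalities suffice to obtain this bound.*

**Proof.** Scaling $a$ and $b$ by a common factor does not change (2). We may therefore assume that $b=1$ and that the integer optimum is 1. Let $x\in R$, and let $H=\{j:p_j>1/2\}$. No two items of $H$ fit together. So $x(H)\le1$, by Lemma 4 or, if $|H|\le1$, trivially.

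*A multiplier for the knapsack constraint.* List the items $j\notin H$ with $p_j/a_j\ge4/5$ in non-increasing order of $p_j/a_j$. Let $P$ be the longest initial segment that fits. If $P$ is the whole list, put $\mu=4/5$. Otherwise, put $\mu=p_i/a_i$, where $i$ is the next item in the list. In the latter case, $\mu(1-a(P))<\mu a_i=p_i\le1/2$. So in both cases

$$\mu\ge\tfrac45\qquad\text{and}\qquad\mu\,(1-a(P))\le\tfrac45. \tag{6}$$

Let $q=p-\mu a$. Then $q_j\ge0$ on $P$, and $q_j\le0$ outside $P\cup H$. Put $\theta=\mu a(P)$. Since $P$ fits, we have $q(P)=p(P)-\theta\le1-\theta$.

*A chain of covers.* We next find numbers $\psi_j\ge0$, for $j\in H$, such that

$$\sum_{i\in P}q_ix_i+\sum_{j\in H}\psi_jx_j\le q(P). \tag{7}$$

If $a(P)>1/2$, take $\psi_j=0$. Otherwise, let $m=|P|$, let $q_{(1)}\ge\dots\ge q_{(m)}$ be the values of $q$ on $P$, and put $q_{(m+1)}=0$. Let $P_k$ consist of the first $k$ items in this order. Multiply inequality (5) for $P_k$ by $q_{(k)}-q_{(k+1)}$, drop the terms outside $P_k\cup H$, and sum over $k$. This gives (7) with

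$$\psi_j=\sum_{k=1}^m\big(q_{(k)}-q_{(k+1)}\big)\,\tau_j(P_k). \tag{8}$$

If $H=\emptyset$, no cuts are needed for (7). Otherwise, we have used at most $|P|+1\le n$ LS inequalities in all.

By (7) and the knapsack constraint,

$$p^Tx=\mu\,a^Tx+q^Tx\ \le\ \mu+q(P)+\sum_{j\in H}(q_j-\psi_j)\,x_j.$$

By (6), we have $\mu+q(P)=p(P)+\mu(1-a(P))\le9/5\le2-\delta$. Since $x(H)\le1$, it remains to show that $B_j\le2-\delta$ for each $j\in H$, where

$$B_j=\mu+q(P)+q_j-\psi_j=p(P)+p_j+\mu\,\big(1-a_j-a(P)\big)-\psi_j.$$

*Bounding $B_j$.* Fix $j\in H$ and let $\eta=1-a_j$. Let $Q$ be an inclusion-wise maximal subset of $P$ with $a(Q)\le\eta$. Then $p(Q)+p_j\le1$. Note also that $\eta<a(P)$ unless $Q=P$. There are four cases.

1. $Q=P$. Then (6) gives $B_j\le1+4/5\le2-\delta$.

2. $|P\setminus Q|=1$. The item in $P\setminus Q$ has profit at most $1/2$, so $B_j\le p(P)+p_j\le3/2$.

3. $|P\setminus Q|\ge2$ and $\theta\ge2\delta$. Each item of $P\setminus Q$ weighs more than $\eta-a(Q)$. Hence $a(P)-a(Q)>2(\eta-a(Q))$, that is, $\eta<(a(P)+a(Q))/2$. Moreover, $p_j\le1-p(Q)\le1-\mu a(Q)$. Therefore
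$$B_j\le2-\mu a(Q)-\frac\mu2\big(a(P)-a(Q)\big)\le2-\frac\theta2\le2-\delta.$$

4. $|P\setminus Q|\ge2$ and $\theta<2\delta$. Then $a(P)=\theta/\mu<\frac25\cdot\frac54=\frac12$, so $\psi_j$ is given by (8). Let $w=1-p_j\ge0$. Any $S\subseteq P$ that fits together with $j$ has $q(S)\le p(S)\le w$. So, with $\tau=\tau_j(P_k)$, some $k-\tau$ items of $P_k$ have total $q$-value at most $w$. This implies $q_{(\tau+1)}+\dots+q_{(k)}\le w$, which means that $\tau_j(P_k)\ge t(k)$ in the notation of Lemma 6. That lemma now gives $w+\psi_j\ge\delta_n\,q(P)$. Consequently,
$$\begin{aligned}B_j&\le p(P)+1-w-\psi_j\\&\le1+\theta+(1-\delta_n)\,q(P)\\&\le2-\delta_n(1-\theta)\\&\le2-\delta_n(1-2\delta).\end{aligned}$$
This is at most $2-\delta$, because $\delta\le\delta_n/(1+2\delta_n)$. $\square$

The function $y/(1+2y)$ is increasing for $y\ge0$, and is at least $y-2y^2$. So Theorems 1 and 2, together with Lemma 7, yield our main result.

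**Corollary 1** *As $n\to\infty$, both $G_{\rm LS}(n)$ and $G_{\rm all}(n)$ are*

$$2-\frac{\ln\ln n+1}{\ln n}+O\!\left(\left(\frac{\ln\ln n}{\ln n}\right)^2\right).$$

The same formula therefore holds for any procedure that strengthens (2) by raising its coefficients. This includes the two improved lifting functions of [11].

**Remark 1** For $n=10^6$, the second term in Definition 3 is decreasing in $v$. It exceeds $0.18$, $0.08$, $0.05$ and $0.03$ at $v=0.09$, $0.13$, $0.15$ and $1/6$, respectively. Hence $\delta_n\ge1/6$, and $G_{\rm LS}(10^6)\le1.875$. By contrast, $G_{\min}(10^6)>1.997$.

**Remark 2** Corollary 1 has no instance-by-instance counterpart. Add two items of weight $b$ and profit zero to the instance of Theorem 1. They form a cover, and $x_{n+1}+x_{n+2}+p^Tx/s\le1$ is a raised CI that closes the gap. Yet $x^*$, extended by zeros, still satisfies every superadditive cut, because deleting the two new terms leaves a superadditive cut of the original instance. In particular, it satisfies every LS inequality.

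## 5 Further Lower Bounds Via Harmonic Knapsacks

Raised CIs keep the right-hand side $|C|-1$, whereas down-lifting increases it. We now show that this freedom must be used on a large scale to keep the gap away from 2.

Call a valid inequality a *$d$-raised CI* if it has the form

$$\pi^Tx\le|C\setminus D|-1+\pi(D),$$

where $C$ is a cover, $D$ is a proper subset of $C$ with $|D|\le d$, $\pi\ge0$, and $\pi_j\ge1$ on $C\setminus D$. This includes every valid inequality (1) with $\alpha,\beta\ge0$ and $|D|\le d$, however its coefficients were computed.

**Theorem 3** *Let $\ell=\ln(n/(d+1))$. As $\ell\to\infty$, the gap of the $d$-raised CIs is at least $2-(2\ln\ell+O(1))/\ell$. In particular, it tends to 2 whenever $d=o(n)$.*

**Proof.** Take the harmonic knapsack with the given $d$, and with

$$M=\lceil\ell^2\rceil,\qquad\eta=\lceil n\ln M\rceil+2n,\qquad\epsilon=\frac{2s}{nM}.$$

For large $\ell$, (3) gives $\eta<s$ and $1/M\le\epsilon\le1$. It also gives $\epsilon=O(1/\ell)$ and $\eta/s=(2\ln\ell+O(1))/\ell$. By (4), it suffices to show that $\hat x$, and hence $x^*$, satisfies every $d$-raised CI. Note that $1\in C$ and $a(D\cap J)\le n$.

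Suppose first that $1\notin D$. Since $J$ fits, we have $\pi(J\setminus D)\le|C\setminus D|-1$. As in Lemma 1, it follows that $\pi$ takes only the values 0 and 1 on $J\setminus D$. Lemma 3 then applies with $t=1$.

Suppose now that $1\in D$. Let $E=C\setminus D$ and $\kappa=|E|-1+\pi(D\cap J)$, so that the inequality reads $\pi^Tx\le\pi_1+\kappa$. By validity,

$$\pi(S)\le\kappa\quad\text{for all }S\subseteq J\text{ with }a(S)\le\eta. \tag{9}$$

Take $E'$ from Lemma 2, and let $F=E'\cup(D\cap J)$ and $\sigma=\kappa-\pi(F)$. We have $a(F)\le\eta-n$, and so $\sigma\ge0$. Since $\pi(E')\ge(1-1/M)|E|$, we also have $\sigma\le|E|/M-1\le\kappa/M$.

Each item of $J$ weighs at most $n/2$. Filling groups one at a time, we can split $J\setminus F$ into at most $2s/n+1$ groups, each of weight at most $n$. Applying (9) to the union of $F$ and one group shows that each group has $\pi$-value at most $\sigma$. Hence

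$$\pi(J)\le\kappa-\sigma+(2s/n+1)\,\sigma\le(1+\epsilon)\,\kappa.$$

It follows that $\pi^T\hat x\le\pi_1+(1-\epsilon^2)\kappa\le\pi_1+\kappa$. $\square$

The same instances give a bound that does not involve covers at all.

**Proposition 2** *Let $t$ be a positive integer, and let $\omega=(\ln n)/t$. As $\omega\to\infty$, the valid inequalities with at most $t$ distinct positive coefficients have a gap of at least $2-O(\ln\omega/\omega)$.*

**Proof.** Take $d=0$, $M=\lceil\omega\rceil$, $\eta=\lceil tn\ln M\rceil$ and $\epsilon=1/M$. By (3), we have $\eta/s=O(\ln\omega/\omega)$. Now apply Lemma 3 with $D=\emptyset$, followed by (4). $\square$

Thus any fixed gap below 2 requires $\Omega(\log n)$ distinct coefficients. The $O(\log n)$ bound of Faenza and Sanità [6], which holds for all down-monotone polytopes, therefore has the best possible dependence on $n$, even for knapsack polytopes.
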